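# THE EXACT WEIGHT THRESHOLD FOR LOWER SEMICONTINUOUS GENERALIZED VECTOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kum and Kim solved generalized vector quasi-variational inequalities on a compact convex set $X$ for lower semicontinuous convex-valued operators satisfying a monotone type condition. We delete this condition and keep their other hypotheses. A weak solution still exists if the weight of $X$ is less than $\mathrm{non}(\mathcal{SN})$, the least cardinality of a set of reals that is not of strong measure zero. The bound is exact: we construct a scalar problem without weak solutions on a weakly compact convex set of weight $\mathrm{non}(\mathcal{SN})$ in a Hilbert space. Hence the resulting existence statement is true for metrizable $X$, false for weight $2^{\aleph_0}$, and independent of ZFC for weight $\aleph_1$. The same cardinal is the exact density threshold for Pareto solutions of vector variational inequalities with weak-to-norm continuous operators and pointed closed convex cones, on weakly compact convex subsets of Banach spaces.

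*2020 Mathematics Subject Classification:* 49J40, 47J20, 54C65, 03E17.

*Key words and phrases:* generalized vector quasi-variational inequality, lower semicontinuity, weak solution, strong measure zero.

## 1. Introduction and preliminaries

Throughout, $E$ and $F$ are real Hausdorff topological vector spaces. The space $L(E,F)$ of continuous linear operators carries the topology of compact convergence unless another is named, and $\langle t,v\rangle$ is the value of $t\in L(E,F)$ at $v\in E$. We are given a set $X\subset E$, a function $g:X\to X$, and multifunctions $A:X\to 2^X$, $C:X\to 2^F$ and $T:X\to 2^{L(E,F)}$. The associated generalized vector quasi-variational inequality is:

$$
\begin{aligned}
&\text{(GVQVI) Find } \hat x\in X \text{ with } \hat x\in \operatorname{cl}A(\hat x) \text{ and}\\
&\langle T(\hat x),y-g(\hat x)\rangle\not\subseteq-\operatorname{int}C(\hat x)\quad\text{for all } y\in A(\hat x).
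\end{aligned}\tag{1.1}
$$

Such a point is a *weak solution*. It is a *strong solution* if a single $t\in T(\hat x)$ satisfies $\langle t,y-g(\hat x)\rangle\notin-\operatorname{int}C(\hat x)$ for all $y\in A(\hat x)$.

Answering a question of Kim and Tan [10], Kum and Kim [12] proved several existence theorems for (GVQVI). Their Theorem 3, which treats lower semicontinuous operators, makes the following assumptions.

- **(H1)** $X$ is nonempty, compact and convex, and $g$ is continuous.
- **(H2)** $A$ has nonempty convex values, every $A^{-1}(y)$ is open in $X$, and $\operatorname{cl}A$ is upper semicontinuous.
- **(H3)** Every $C(x)$ is a convex cone with $\operatorname{int}C(x)\ne\emptyset$ and $C(x)\ne F$, and the multifunction $W(x)=F\setminus(-\operatorname{int}C(x))$ has closed graph.
- **(H4)** $T$ is lower semicontinuous and has nonempty convex values.
- **(H5)** $\langle T(x),x-g(x)\rangle\subseteq W(x)$ for all $x\in X$.

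It also assumes a monotone type condition: if $t_i\in T(x)$, $y_i\in X$ and $\langle t_i,y_i-g(x)\rangle\in-\operatorname{int}C(x)$ for $i=1,2$, then

$$
\langle t_1,y_2-g(x)\rangle+\langle t_2,y_1-g(x)\rangle\in-\operatorname{int}C(x).\tag{1.2}
$$

The conclusion is a strong solution at which every $t\in T(\hat x)$ works. The values of $T$ need not be compact, or even closed.

Condition (1.2) is restrictive. If $F=\mathbb R$ and $g(x)$ is an interior point of $X\subset\mathbb R^n$, letting $y_2$ tend to $g(x)$ shows that $T(x)$ must lie on a half-line from the origin. This leads to the question:

*Do (H1)–(H5) alone guarantee a solution of (GVQVI)?*

Strong solutions can fail to exist even on the Hilbert cube (Example 1), so the question concerns weak solutions. We answer it exactly in terms of the weight $w(X)$, the least infinite cardinal $\kappa$ such that $X$ has a base of at most $\kappa$ open sets. Theorem 1 gives a weak solution under (H1)–(H5) whenever $w(X)<\mathrm{non}(\mathcal{SN})$. Theorem 2 gives a counterexample of weight $\mathrm{non}(\mathcal{SN})$. Both theorems are proved in ZFC.

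Let us compare this with earlier work. Besides [12], Khanh and Luu [9] obtained strong solutions under a generalized lower semicontinuity together with pseudomonotonicity. Without monotonicity, the usual method is to take a continuous selection of $T$ by Michael's theorem [13]. See [8, Corollary 2.1] for a recent statement with compact convex values in $\mathbb R^n$. Under (H4), however, $T$ may have no continuous selection, and one can only select from a closure of $T$. For metrizable $X$, this difficulty can be met by summing a sequence of selections, a device from [13, Section 5]. Our main task is to handle uncountably many selections, which cannot all receive positive weights. This is done in Lemma 4. The scalarization by a continuous choice $e(x)\in\operatorname{int}C(x)$ is standard (cf. [4]).

The results also apply to the Pareto form of the vector variational inequality, in which $-\operatorname{int}C$ is replaced by $-C\setminus\{0\}$. Chen and Hou [3] asked for existence theorems for this problem, and sufficient conditions were given in [6, 2]. Corollary 2 finds the exact density threshold for weak-to-norm continuous operators on weakly compact convex sets. We know of no earlier connection between either problem and strong measure zero.

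We now fix the remaining terminology. A multifunction $\Phi$ is *lower semicontinuous* if $\{x:\Phi(x)\cap V\neq\emptyset\}$ is open for every open $V$. Let $K=\{0,1\}^{\mathbb N}$ be the Cantor space. A *cylinder of length* $\ell$ is the set of all sequences with prescribed first $\ell$ terms. A set $\Gamma\subset K$ has *strong measure zero* if, for every sequence $(\ell_n)$ of positive integers, there are cylinders $I_n$ of length $\ell_n$ covering $\Gamma$. The least cardinality of a subset of $K$ without this property is denoted by $\mathrm{non}(\mathcal{SN})$. The real line gives the same cardinal. One has

$$
\aleph_1\le \mathrm{non}(\mathcal{SN})\le 2^{\aleph_0},
$$

and Martin's axiom implies $\mathrm{non}(\mathcal{SN})=2^{\aleph_0}$; see [1, Chapter 8].

We use three classical tools. The first is the maximal element theorem of Ding, Kim and Tan [5], in a special case of [12, Lemma 1].

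LEMMA 1. *Let $X\subset E$ be nonempty, compact and convex, and let $A$ satisfy (H2). Suppose that $P:X\to2^X$ has convex values, every $P^{-1}(y)$ is open, and $x\notin P(x)$ for all $x$. Then some $x\in X$ satisfies $x\in\operatorname{cl}A(x)$ and $A(x)\cap P(x)=\emptyset$.*

The second is Michael's selection theorem [13, Theorem 3.2''], with one value prescribed.

LEMMA 2. *Let $\Phi$ be a lower semicontinuous multifunction from a compact Hausdorff space into a Banach space, with nonempty closed convex values. Then a continuous selection of $\Phi$ passes through each point of its graph.*

The third is Kneser's minimax theorem [11]. If $B$ is a nonempty compact convex set, $M$ is a nonempty convex set, and $f:B\times M\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_B\inf_M f=\inf_M\max_B f$.

Strong measure zero enters through the next lemma. It is a form of the guessing and game characterizations due to Miller [14] and to Galvin, Mycielski and Solovay [7]. We include a proof.

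LEMMA 3. *Let $|D|<\mathrm{non}(\mathcal{SN})$ and $h_0\in D$. Suppose that a finite partition $\mathcal P_s$ of $D$ is given for every nonempty finite sequence $s$ in $D$. Then there are $h_1,h_2,\ldots\in D$ such that every $h\in D$ lies in the same member of $\mathcal P_{(h_0,\dots,h_{n-1})}$ as $h_n$ for infinitely many $n$.*

PROOF. Choose a representative in each member of each $\mathcal P_s$. Put $\Sigma_1=\{(h_0)\}$, and let $\Sigma_{n+1}$ consist of all extensions of sequences $s\in\Sigma_n$ by one representative for $\mathcal P_s$. Each $\Sigma_n$ is finite, so the common refinement $\mathcal Q_n$ of the partitions $\mathcal P_s$, $s\in\Sigma_n$, is finite.

Label the members of $\mathcal Q_n$ by distinct binary words of a common length $k_n\ge1$. For $h\in D$, let $z_h\in K$ be the concatenation of the labels of the members of $\mathcal Q_1,\mathcal Q_2,\dots$ containing $h$. The set $\{z_h:h\in D\}$ has strong measure zero. Split $\mathbb N$ into infinitely many infinite sets and apply the definition along each of them. This gives cylinders $I_n$ of length $k_1+\dots+k_n$ such that every $z_h$ lies in infinitely many $I_n$.

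The possibly empty set $D_n=\{h:z_h\in I_n\}$ is contained in a member of $\mathcal Q_n$. Given $s=(h_0,\dots,h_{n-1})\in\Sigma_n$, take for $h_n$ the representative of a member of $\mathcal P_s$ containing $D_n$. Since every $h$ lies in infinitely many $D_n$, this sequence works. $\square$

The following lemma is the main step of the existence proof. For a map $h:\Omega\to\ell_\infty(Z)$ we write $h(\omega,y)$ for $h(\omega)(y)$.

LEMMA 4. *Let $\Omega$ be a compact Hausdorff space, $Z$ a nonempty set, and $R:\Omega\to2^Z$ a multifunction with every $R^{-1}(y)$ open. Let $D$ be a nonempty family of norm continuous maps from $\Omega$ into the closed unit ball of $\ell_\infty(Z)$ such that*

1. *$D$ is closed under rational convex combinations;*
2. *for each $h\in D$ there is $\omega\in\Omega$ with $h(\omega,\cdot)\ge0$ on $R(\omega)$;*
3. *$|D|<\mathrm{non}(\mathcal{SN})$.*

*Then there is $\hat\omega\in\Omega$ with the following property: if $y\in R(\hat\omega)$ and $h(\hat\omega,y)\le0$ for all $h\in D$, then $h(\hat\omega,y)=0$ for all $h\in D$.*

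PROOF. *Step 1: a minimal pair.* Call a pair $(Y,M)$, with $Y\subset\Omega$ closed and $M\subset Z$, *admissible* if:

(a) whenever $\omega\in Y$, $y\in Z$ and $h(\omega,y)\le0$ for all $h\in D$, we have $y\in M$;

(b) for each $h\in D$ there is $\omega\in Y$ with $h(\omega,\cdot)\ge0$ on $R(\omega)\cap M$.

The pair $(\Omega,Z)$ is admissible. For continuous $h$ and $\eta\ge0$, the set

$$
\{\omega: h(\omega,\cdot)\ge-\eta\text{ on }R(\omega)\cap M\}\tag{1.3}
$$

is closed. Indeed, its complement is the union over $y\in M$ of the open sets $R^{-1}(y)\cap\{h(\cdot,y)<-\eta\}$. By compactness, (b) therefore extends to all uniform limits of members of $D$. In particular, it holds for countable convex combinations of members of $D$.

Let $(Y_i,M_i)$ be a chain of admissible pairs under inclusion in both coordinates, and put $M=\bigcap_i M_i$. For $h\in D$, the sets $\{\omega\in Y_i:h(\omega,\cdot)\ge0\text{ on }R(\omega)\cap M\}$ form a chain of nonempty compact sets. Hence $(\bigcap_i Y_i,M)$ satisfies (b), and it clearly satisfies (a). By Zorn's lemma there is a minimal admissible pair $(Y,M)$, and $Y\ne\emptyset$ by (b).

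Fix $h_0\in D$. We shall prove that

$$
h_0(\omega,y)=0\quad\text{for all }\omega\in Y,\ y\in R(\omega)\cap M.\tag{1.4}
$$

As $h_0$ is arbitrary, (a) then shows that any $\hat\omega\in Y$ has the required property.

*Step 2: a sequence that imitates every member of $D$.* Put $\varepsilon_n=c\,2^{-n^2}$ for $n\ge0$, with $c$ chosen so that $\sum_n\varepsilon_n=1$. Put $\delta_n=\sum_{k>n}\varepsilon_k$. Then $\delta_n/\varepsilon_n\to0$.

Let $s=(d_0,\dots,d_{n-1})$ be a finite sequence in $D$. The sets $d_k(Y)$ are norm compact. We can thus partition $Y$ into finitely many pieces on each of which every $d_k$ has norm oscillation at most $\delta_n$. Also partition $[-1,1]^{n+1}$ into finitely many cells of diameter at most $\delta_n$ in the maximum norm.

The *$s$-profile* of $(h,\omega)\in D\times Y$ consists of the piece containing $\omega$, together with the collection of cells that meet

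$$
\{(d_0(\omega,y),\dots,d_{n-1}(\omega,y),h(\omega,y)):y\in R(\omega)\cap M\}.
$$

There are finitely many possible profiles. Declare $h$ and $h'$ equivalent if $\{h\}\times Y$ and $\{h'\}\times Y$ have the same set of $s$-profiles. This defines a finite partition $\mathcal P_s$ of $D$.

Take $h_1,h_2,\dots$ from Lemma 3 and put $f=\sum_{n\ge0}\varepsilon_nh_n$. By Step 1 there is $\omega_0\in Y$ with $f(\omega_0,\cdot)\ge0$ on $R(\omega_0)\cap M$. Define

$$
\begin{aligned}
M'&=\{y\in M:h_k(\omega_0,y)\le0\text{ for all }k\},\\
Y'&=\{\omega\in Y:h_k(\omega)=h_k(\omega_0)\text{ for all }k,\text{ and } f(\omega,\cdot)\ge0\text{ on }R(\omega)\cap M\}.
\end{aligned}
$$

The set $Y'$ is closed, since the sets (1.3) are, and $(Y',M')$ satisfies (a).

*Step 3: $(Y',M')$ satisfies (b).* Let $h\in D$. For infinitely many $n\ge1$ there is $\omega_n\in Y$ such that $(h,\omega_n)$ and $(h_n,\omega_0)$ have the same $(h_0,\dots,h_{n-1})$-profile. For these $n$,

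$$
\|h_k(\omega_n)-h_k(\omega_0)\|\le\delta_n\qquad(k<n).\tag{1.5}
$$

Pass to a subnet along which $n\to\infty$ and $\omega_n\to\omega^*\in Y$. By (1.5), $h_k(\omega^*)=h_k(\omega_0)$ for all $k$.

Let $y\in R(\omega^*)\cap M$. Since $R^{-1}(y)$ is open, eventually $y\in R(\omega_n)\cap M$. Equality of the profiles and (1.5) then provide $y_n\in R(\omega_0)\cap M$ with

$$
h_k(\omega_0,y_n)\le h_k(\omega_0,y)+2\delta_n\quad(k<n),\qquad h_n(\omega_0,y_n)\le h(\omega_n,y)+\delta_n.
$$

The terms of $f$ with $k>n$ contribute at most $\delta_n$. Therefore

$$
0\le f(\omega_0,y_n)\le\sum_{k<n}\varepsilon_kh_k(\omega_0,y)+\varepsilon_nh(\omega_n,y)+3\delta_n.\tag{1.6}
$$

In the limit, $f(\omega^*,y)=f(\omega_0,y)\ge0$. As $y\in R(\omega^*)\cap M$ was arbitrary, $\omega^*\in Y'$.

If moreover $y\in M'$, the sum in (1.6) is nonpositive. Then $h(\omega_n,y)\ge-3\delta_n/\varepsilon_n$, and so $h(\omega^*,y)\ge0$. This proves (b) for $(Y',M')$.

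By minimality, $Y'=Y$ and $M'=M$. Thus, for $\omega\in Y$ and $y\in R(\omega)\cap M$, all the numbers $h_k(\omega,y)$ are nonpositive, while $\sum_k\varepsilon_kh_k(\omega,y)\ge0$. They must all vanish, which gives (1.4). $\square$

## 2. Main results

Our first theorem gives slightly more than a weak solution.

THEOREM 1. *Assume (H1)–(H5) and $w(X)<\mathrm{non}(\mathcal{SN})$. Then there is $\hat x\in X$ with $\hat x\in\operatorname{cl}A(\hat x)$ such that, for every $y\in A(\hat x)$,*

$$
\langle T(\hat x),y-g(\hat x)\rangle\subseteq-\operatorname{cl}C(\hat x)\quad\Longrightarrow\quad\langle T(\hat x),y-g(\hat x)\rangle\subseteq W(\hat x).\tag{2.1}
$$

*In particular, $\hat x$ is a weak solution of (GVQVI).*

PROOF. *Step 1: scalarization.* By (H3), the set $G=\{(x,v):v\in\operatorname{int}C(x)\}$ is open in $X\times F$. A finite partition of unity gives a continuous $e:X\to F$ with $e(x)\in\operatorname{int}C(x)$ for all $x$. Since $X$ is compact and $G$ is open, there is a balanced neighborhood $V$ of $0$ in $F$ with $e(x)+V\subset C(x)$ for all $x$. Put

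$$
\begin{aligned}
\Lambda&=\{\xi\in F^*:|\xi|\le1\text{ on }V\},\\
B(x)&=\{\xi\in F^*:\xi\ge0\text{ on }C(x),\ \xi(e(x))=1\}.
\end{aligned}
$$

Give $\Lambda$ the weak* topology. It is compact by Alaoglu's theorem, which does not need local convexity. By equicontinuity, evaluation is jointly continuous on $\Lambda\times F$. Each $B(x)$ is a convex subset of $\Lambda$.

The graph of $B$ is closed in $X\times\Lambda$. Indeed, let $\xi_i\in B(x_i)$ and $(x_i,\xi_i)\to(x,\xi)$. Then $\xi(e(x))=1$. Every $v\in\operatorname{int}C(x)$ eventually belongs to $C(x_i)$, so $\xi(v)\ge0$. Since $\operatorname{int}C(x)$ is dense in $C(x)$, we get $\xi\in B(x)$.

Next we check that

$$
v\in-\operatorname{int}C(x)\iff\xi(v)<0\text{ for all }\xi\in B(x).\tag{2.2}
$$

If $-v\in\operatorname{int}C(x)$, then $-v-\varepsilon e(x)\in C(x)$ for some $\varepsilon>0$, so $\xi(v)\le-\varepsilon$ for all $\xi\in B(x)$. Otherwise, separate $-v$ from the open convex cone $\operatorname{int}C(x)$. This gives a nonzero $\xi\in F^*$ with $\xi\ge0$ on $C(x)$ and $\xi(v)\ge0$. Necessarily $\xi(e(x))>0$, so a positive multiple of $\xi$ lies in $B(x)$. Since $C(x)\ne F$, this also shows that $B(x)\ne\emptyset$.

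*Step 2: each selection has a solution.* Let $\mathcal C(\Lambda\times X)$ be the Banach space of continuous real functions on $\Lambda\times X$. The linear map

$$
J:L(E,F)\to\mathcal C(\Lambda\times X),\qquad(Jt)(\xi,y)=\xi(\langle t,y\rangle),
$$

is continuous, because $t(X)\subset\varepsilon V$ implies $\|Jt\|\le\varepsilon$. Hence $\Phi(x)=\operatorname{cl}J(T(x))$ satisfies the hypotheses of Lemma 2. Every element of $\Phi(x)$ is affine in each of its two variables.

Let $\mathcal U$ be the nonempty convex set of continuous selections of $\Phi$. For $u\in\mathcal U$ define

$$
\begin{aligned}
\tilde u(x,\xi,y)&=u(x)(\xi,y)-u(x)(\xi,g(x)),\\
O_u&=\{(x,y)\in X\times X:\tilde u(x,\xi,y)<0\text{ for all }\xi\in B(x)\}.
\end{aligned}
$$

The function $\tilde u$ is continuous on $X\times\Lambda\times X$. The complement of $O_u$ is the projection of a compact set, so $O_u$ is open. Its sections $P(x)=\{y:(x,y)\in O_u\}$ are convex.

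For fixed $x$, the function

$$
z\mapsto\max_{\xi\in B(x)}\,[z(\xi,x)-z(\xi,g(x))]
$$

is norm continuous on $\mathcal C(\Lambda\times X)$. By (H5) and (2.2) it is nonnegative on $J(T(x))$, hence on $\Phi(x)$. Thus $x\notin P(x)$.

Lemma 1 now gives $x\in\operatorname{cl}A(x)$ with $\max_{\xi\in B(x)}\tilde u(x,\xi,y)\ge0$ for all $y\in A(x)$. By Kneser's theorem, there is $\xi\in B(x)$ with

$$
\tilde u(x,\xi,y)\ge0\quad\text{for all }y\in A(x).\tag{2.3}
$$

*Step 3: application of Lemma 4.* The space $X\times X$ has a base of at most $w(X)$ open sets. So there is a nonempty $\mathcal U_0\subset\mathcal U$ with $|\mathcal U_0|\le w(X)$ and

$$
\bigcup_{u\in\mathcal U_0}O_u=\bigcup_{u\in\mathcal U}O_u.\tag{2.4}
$$

Put

$$
\Omega=\{(x,\xi):x\in\operatorname{cl}A(x),\ \xi\in B(x)\},\qquad Z=X,\qquad R(x,\xi)=A(x).
$$

Both $\operatorname{cl}A$ and $B$ have closed graphs, so $\Omega$ is compact. Every $R^{-1}(y)$ is open by (H2). Since $X$ is compact, each $\tilde u$ defines a norm continuous map $\Omega\to\ell_\infty(X)$.

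Choose $c_u>0$ with $|c_u\tilde u|\le1$, and let $D$ consist of the rational convex combinations of the maps $c_u\tilde u$, $u\in\mathcal U_0$. Then $|D|\le w(X)$. Since $\mathcal U$ is convex, every member of $D$ is a positive multiple of some $\tilde u$ with $u\in\mathcal U$. By (2.3), all hypotheses of Lemma 4 hold. Let $(\hat x,\hat\xi)\in\Omega$ be the point it provides.

Suppose that $y\in A(\hat x)$ violates (2.1). The inclusion on the left of (2.1) gives $\tilde u(\hat x,\hat\xi,y)\le0$ for all $u\in\mathcal U$. By Lemma 4,

$$
\tilde u(\hat x,\hat\xi,y)=0\quad\text{for all }u\in\mathcal U_0.
$$

On the other hand, $\langle t,y-g(\hat x)\rangle\in-\operatorname{int}C(\hat x)$ for some $t\in T(\hat x)$. Lemma 2 gives $u\in\mathcal U$ with $u(\hat x)=Jt$, and $(\hat x,y)\in O_u$ by (2.2). By (2.4), $(\hat x,y)\in O_v$ for some $v\in\mathcal U_0$. Then $\tilde v(\hat x,\hat\xi,y)<0$, a contradiction. $\square$

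REMARK 1. Theorem 1 covers every metrizable $X$, with no restriction on the size of $F$ or of the sets $T(x)$. If $g$ is the identity, then (H5) is automatic and the values of $T$ need not be convex. Indeed, the convex hull of a lower semicontinuous multifunction is lower semicontinuous, and (2.1) for $\operatorname{co}T$ implies (2.1) for $T$.

We now show that the bound on $w(X)$ cannot be improved, even for scalar inequalities with a fixed constraint set.

THEOREM 2. *Let $\Gamma\subset K$ fail to have strong measure zero. Then there are a real Hilbert space $H$ of density $|\Gamma|$, a nonempty weakly compact convex set $X\subset H$, and a multifunction $T:X\to2^H$ such that*

1. *$T$ has nonempty convex values and bounded range;*
2. *$T$ is continuous from the weak topology to the Hausdorff distance of the norm;*
3. *for every $x\in X$ there is $y\in X$ with $\langle t,y-x\rangle<0$ for all $t\in T(x)$.*

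*Consequently, some (GVQVI) satisfying (H1)–(H5), with $w(X)=\mathrm{non}(\mathcal{SN})$, $F=\mathbb R$, $C\equiv[0,\infty)$, $A\equiv X$ and $g$ the identity, has no weak solution.*

PROOF. A point of $X$ will encode a probability measure on $K$, together with a marked part of its atoms in $\Gamma$. We build a continuous cost that is at least twice the mass at every atom, but always vanishes at some point of $\Gamma$. Moving mass to that point will produce $y$.

*Step 1: the set $X$.* Choose $(\ell_k)$ so that no sequence of cylinders of lengths $\ell_k$ covers $\Gamma$. Divide the indices $k$ into consecutive blocks of sizes $2^n$, $n\ge1$. Choose $L_1<L_2<\cdots$ with $L_n\ge\ell_k$ for all $k$ in the $n$th block. Let $\mathcal I_n$ be the set of cylinders of length $L_n$, and let $\mathcal I=\bigcup_n\mathcal I_n$. A member of $\mathcal I_n$ is contained in a cylinder of length $\ell_k$ for each $k$ in the $n$th block. Hence

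$$
\text{no subfamily of }\mathcal I\text{ with at most }2^n\text{ members in each }\mathcal I_n\text{ covers }\Gamma.\tag{2.5}
$$

Let $H=\ell_2(\mathcal I)\oplus\ell_2(\Gamma)$, with orthonormal basis $\{e_I\}\cup\{e_\gamma\}$. Since $\mathcal I$ is countable and $\Gamma$ is uncountable, $H$ has density $|\Gamma|$.

Let $\Pr(K)$ be the weak* compact set of Borel probability measures on $K$, and put

$$
Q=\{(\nu,a)\in\Pr(K)\times[0,1]^\Gamma:a_\gamma\le\nu(\{\gamma\})\text{ for all }\gamma\in\Gamma\}.
$$

The constraints say that $a_\gamma\le\nu(I)$ whenever $\gamma\in I\in\mathcal I$. Since cylinders are clopen, $Q$ is compact and convex. Also $\sum_\gamma a_\gamma\le1$ on $Q$. With $\theta=3/4$, define

$$
j(\nu,a)=\sum_{n\ge1}\sum_{I\in\mathcal I_n}\theta^n\nu(I)e_I+\sum_{\gamma\in\Gamma}a_\gamma e_\gamma.
$$

This map is affine, injective and bounded, and its coordinates are continuous. So $X=j(Q)$ is convex and weakly compact. In the weak topology $X$ embeds in $\mathbb R^{\mathcal I}\times\mathbb R^\Gamma$, whence $w(X)\le|\Gamma|$.

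*Step 2: the cost.* Put

$$
c_n(r)=8\min\{\max\{r-2^{-n},0\},\,2^{-n}\}.
$$

For $x=j(\nu,a)$ define a vector $p(x)\in H$ and a function $\varphi_\nu\ge0$ on $K$ by

$$
p(x)=\sum_{n\ge1}\sum_{I\in\mathcal I_n}\theta^{-n}c_n(\nu(I))e_I,\qquad
\varphi_\nu=\sum_{n\ge1}\sum_{I\in\mathcal I_n}c_n(\nu(I))\mathbf 1_I.
$$

The second series converges uniformly on $K$. Fewer than $2^n$ members of $\mathcal I_n$ satisfy $\nu(I)>2^{-n}$. The $n$th inner sum in $p(x)$ therefore has squared norm at most

$$
2^n\cdot\theta^{-2n}\cdot64\cdot4^{-n}=64\,(8/9)^n.
$$

Thus the first series converges uniformly on $X$, and $p$ is bounded and weak-to-norm continuous. For $y=j(\nu',a')$ and $\gamma\in\Gamma$ we have

$$
\langle p(x)-e_\gamma,y-x\rangle=\int\varphi_\nu\,d(\nu'-\nu)-(a'_\gamma-a_\gamma).\tag{2.6}
$$

The cost has two properties. First, by (2.5), the cylinders $I\in\mathcal I_n$ with $\nu(I)>2^{-n}$, $n\ge1$, do not cover $\Gamma$. So we may choose $\beta=\beta(x)\in\Gamma$ with

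$$
\varphi_\nu(\beta)=0.\tag{2.7}
$$

Second,

$$
\varphi_\nu(\gamma)\ge2\nu(\{\gamma\})\quad\text{for all }\gamma\in\Gamma.\tag{2.8}
$$

To see this, let $r=\nu(\{\gamma\})>0$ and choose $n\ge1$ with $2^{1-n}\le r<2^{2-n}$. The cylinder $I\in\mathcal I_n$ containing $\gamma$ has $\nu(I)\ge 2^{1-n}$, so $c_n(\nu(I))=8\cdot2^{-n}>2r$.

*Step 3: every point can be improved.* Fix $x=j(\nu,a)$ and $\beta=\beta(x)$. We claim that some $y=j(\nu',a')\in X$ satisfies

$$
\langle p(x)-e_\gamma,y-x\rangle\le0\ \text{ for all }\gamma\in\Gamma,\qquad\langle p(x)-e_\beta,y-x\rangle<0.\tag{2.9}
$$

Write $\delta_\gamma$ for the unit mass at $\gamma$, and put $m=1-\sum_\gamma a_\gamma$.

If $m>0$, take

$$
\nu'=\sum_\gamma a_\gamma\delta_\gamma+m\delta_\beta,\qquad a'=a+m\mathbf 1_{\{\beta\}}.
$$

Then $(\nu',a')\in Q$. By (2.7),

$$
\int\varphi_\nu\,d\nu'=\sum_\gamma a_\gamma\varphi_\nu(\gamma)\le\int\varphi_\nu\,d\nu,
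$$

and (2.9) follows from (2.6).

If $m=0$, choose a finite set $\Gamma_0\subset\{\gamma:a_\gamma>0\}$ with $\sum_{\gamma\in\Gamma_0}a_\gamma>1/2$. Put $\varepsilon=\min_{\gamma\in\Gamma_0}a_\gamma$ and take

$$
\nu'=\nu+\varepsilon\sum_{\gamma\in\Gamma_0}(\delta_\beta-\delta_\gamma),\qquad a'=a-\varepsilon\mathbf 1_{\Gamma_0}.
$$

Again $(\nu',a')\in Q$. By (2.7) and (2.8),

$$
\int\varphi_\nu\,d(\nu'-\nu)=-\varepsilon\sum_{\gamma\in\Gamma_0}\varphi_\nu(\gamma)\le-2\varepsilon\sum_{\gamma\in\Gamma_0}a_\gamma<-\varepsilon.
$$

Since $a_\gamma-a'_\gamma\le\varepsilon$, the expression (2.6) is negative for every $\gamma$. This proves the claim.

*Step 4: the operator.* Let $\Delta$ be the convex hull of $\{e_\gamma:\gamma\in\Gamma\}$. For $\beta\in\Gamma$, the set $\Delta_\beta=\{d\in\Delta:\langle d,e_\beta\rangle>0\}$ is convex and norm dense in $\Delta$. Define

$$
T(x)=p(x)-\Delta_{\beta(x)}.
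$$

Assertion 1 is clear. The Hausdorff distance between $T(x)$ and $T(x')$ is at most $\|p(x)-p(x')\|$, which gives assertion 2. Every $t\in T(x)$ is a convex combination of the vectors $p(x)-e_\gamma$ with a positive coefficient at $\beta(x)$. Hence (2.9) gives assertion 3.

Finally, let $E$ be $H$ with its weak topology. Then $L(E,\mathbb R)=H$, and the topology of compact convergence is the norm topology. By assertion 2, $T$ is lower semicontinuous. With the stated $F$, $C$, $A$ and $g$, all of (H1)–(H5) hold, and there is no weak solution. If we choose $|\Gamma|=\mathrm{non}(\mathcal{SN})$, then $w(X)\le\mathrm{non}(\mathcal{SN})$, and Theorem 1 forces equality. $\square$

Together, the two theorems answer the question of Section 1.

COROLLARY 1. *For an infinite cardinal $\kappa$, the following are equivalent:*

1. *every (GVQVI) satisfying (H1)–(H5) with $w(X)\le\kappa$ has a weak solution;*
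2. *every subset of $K$ of cardinality at most $\kappa$ has strong measure zero.*

*Statement 1 is true for $\kappa=\aleph_0$ and false for $\kappa=2^{\aleph_0}$. For $\kappa=\aleph_1$ it is independent of ZFC, provided ZFC is consistent.*

PROOF. Statement 2 says that $\kappa<\mathrm{non}(\mathcal{SN})$, so the equivalence follows from Theorems 1 and 2. This inequality holds for $\aleph_0$ and fails for $2^{\aleph_0}$. For $\aleph_1$, it fails under the continuum hypothesis and holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$. Each of these assumptions is consistent relative to ZFC. $\square$

REMARK 2. The values of $T$ in Theorem 2 are not closed, which [12, Theorem 3] permits. They cannot all be made closed: Lemma 2 would then give a weak-to-norm continuous selection, and Lemma 1 would give a solution. The same obstruction does occur with a single-valued operator and a closed cone, however, if one asks for Pareto solutions.

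COROLLARY 2. *Let $E$ and $F$ be real Banach spaces, $X\subset E$ a nonempty weakly compact convex set, and $C\subset F$ a closed convex cone with $C\cap(-C)=\{0\}$. Let $S:X\to L(E,F)$ be continuous from the weak topology to the operator norm. If the density of $E$ is less than $\mathrm{non}(\mathcal{SN})$, then there is $\hat x\in X$ with*

$$
\langle S(\hat x),y-\hat x\rangle\notin-C\setminus\{0\}\quad\text{for all }y\in X.\tag{2.10}
$$

*The conclusion can fail for Hilbert spaces $E$ and $F$ of density $\mathrm{non}(\mathcal{SN})$, even if $\operatorname{int}C\ne\emptyset$ and $\langle S(x)-S(x'),x-x'\rangle\in C$ for all $x,x'\in X$.*

PROOF. We may assume $E\neq\{0\}$. If $E$ has density $\kappa$, its points are separated by $\kappa$ continuous functionals, so $w(X)\le\kappa$ in the weak topology. Put

$$
C^*=\{\xi\in F^*:\xi\ge0\text{ on }C\},\qquad T(x)=\{\xi\circ S(x):\xi\in C^*\}.
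$$

The values of $T$ are nonempty and convex. Each map $x\mapsto\xi\circ S(x)$ is weak-to-norm continuous, so $T$ is lower semicontinuous for the norm of $E^*$. It is therefore lower semicontinuous for uniform convergence on weakly compact sets.

Apply Theorem 1 to this scalar problem, with the weak topology on $E$, the cone $[0,\infty)$, $A\equiv X$ and $g$ the identity. Suppose that $v=\langle S(\hat x),y-\hat x\rangle\in-C$. Then (2.1) gives $\xi(v)=0$ for all $\xi\in C^*$. By separation $v\in C$, so $v=0$. This proves (2.10).

For the second assertion, take $E=H$, $X$ and $p$ from the proof of Theorem 2, with $|\Gamma|=\mathrm{non}(\mathcal{SN})$. Put $F=\mathbb R\oplus\ell_2(\Gamma)$ and

$$
\begin{aligned}
C&=\{(r,z):r+z_\gamma\ge0\text{ for all }\gamma\in\Gamma\},\\
\langle S(x),v\rangle&=\big(\langle p(x),v\rangle,\,(-\langle e_\gamma,v\rangle)_{\gamma\in\Gamma}\big).
\end{aligned}
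$$

The cone $C$ is closed and convex, and $(1,0)\in\operatorname{int}C$. Also $C\cap(-C)=\{0\}$, because $\ell_2(\Gamma)$ contains no nonzero constant family. We have $\|S(x)-S(x')\|=\|p(x)-p(x')\|$. Since every $c_n$ is nondecreasing,

$$
\langle S(x)-S(x'),x-x'\rangle=(\langle p(x)-p(x'),x-x'\rangle,0)\in C.
$$

By (2.9), no point of $X$ satisfies (2.10). $\square$

We end with two examples that mark further limits of Theorem 1, already for metrizable $X$. In both, $F=\mathbb R$, $C\equiv[0,\infty)$ and $A\equiv X$. The first shows that (H1)–(H5) do not give a strong solution.

EXAMPLE 1. Let $E=\mathbb R^{\mathbb N}$, $X=[-1,1]^{\mathbb N}$, and let $g$ be the identity. The dual $E^*$ consists of the finitely supported sequences. Put $\sigma_n(x)=1$ if $x_n\ge0$, and $\sigma_n(x)=-1$ otherwise. Let $T(x)$ be the set of nonzero $t\in E^*$ whose last nonzero coordinate $t_n$ has sign $\sigma_n(x)$.

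Each $T(x)$ is convex. It is also dense in $E^*$, because $t+\varepsilon\sigma_n(x)e_n\in T(x)$ whenever $\varepsilon>0$ and $n$ lies beyond the support of $t\in E^*$. Hence $T$ is lower semicontinuous, and Theorem 1 applies. However, if $t\in T(x)$ has last nonzero coordinate $t_n$, then $y=x-\sigma_n(x)e_n$ lies in $X$ and $\langle t,y-x\rangle=-|t_n|<0$. So there is no strong solution.

The second shows that (H5) cannot be replaced by the weaker condition $\langle T(x),x-g(x)\rangle\not\subseteq-\operatorname{int}C(x)$, which suffices for upper semicontinuous compact-valued operators [12, Theorem 1].

EXAMPLE 2. Let $E=\mathbb R^2$, $X=[-1,1]^2$, $g\equiv0$, and

$$
T(x)=\begin{cases}\{(1,0)\},&x_1\ge0,\\ \operatorname{co}\{(1,0),(-x_2,x_1)\},&x_1<0.\end{cases}
$$

Then $T$ is lower semicontinuous with compact convex values. The set $\langle T(x),x\rangle$ contains $x_1\ge0$ in the first case and $0$ in the second, so the weaker condition holds. But every $T(x)$ is the convex hull of linearly independent vectors. Hence some $y\in X$ satisfies $\langle t,y\rangle<0$ for all $t\in T(x)$, and there is no weak solution.
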